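# THE MULTI-ARMED BANDIT PROBLEM WITH UNKNOWN SERIAL DEPENDENCE: A HALF-LOGARITHMIC THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan (2020) showed that comparing each arm with moving blocks of the leading arm attains the regret bound of Lai and Robbins (1985) in an exponential family that need not be specified. Moving blocks preserve serial dependence, which suggests that the dependence need not be specified either. We determine how far this is true when the arms share a stationary Gaussian noise law with a white component and autocovariances $o(1/h(t))$, where $h(t)\ge\log t$. The answer changes at the half-logarithm, that is, where $h(h(t))\approx\log t$. For faster decay, one tuning-free procedure matches the optimal regret for known covariance. For slower decay, which includes every power of $\log t$, no procedure does so, and the known-covariance regret must be raised to the power $5/4$. A tapered version of Chan's procedure attains this power.

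## 1. Introduction

Lai and Robbins (1985) found the smallest asymptotic regret of a uniformly good allocation procedure, and attained it using the likelihood of a specified family. Baransi, Maillard and Mannor (2014) replaced the likelihood by comparisons between subsamples of equal size. Chan (2020) introduced subsample-mean comparison (SSMC), in which a challenger is compared with the worst block of consecutive rewards of the leading arm. He proved that it is efficient in every one-dimensional exponential family. Baudry, Kaufmann and Maillard (2020) obtained efficiency for randomly chosen blocks.

For dependent rewards, Anantharam, Varaiya and Walrand (1987) and Moulos (2020) gave efficient procedures for specified one-parameter families of Markov chains. Tekin and Liu (2010) obtained logarithmic regret for finite chains. Audiffren and Ralaivola (2014) treated $\varphi$-mixing arms, with the mixing coefficients entering the confidence bounds. Grünewälder and Khaleghi (2019) and Zadorozhnyi, Blanchard and Carpentier (2019) studied dependent arms that also evolve when not sampled. Chan observed that his blocks retain the dependence of the rewards, and proved logarithmic regret for SSMC under Markovian assumptions.

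In SSMC, then, the leader's record stands in for a model of the dependence. How strong can the dependence be before that record is no longer as good as the model, and what is lost from then on? This is a question of adaptation in the sense of Stein (1956).

In this paper we answer it for stationary Gaussian noise with autocovariances $o(1/h(t))$. One might expect the boundary to be $h(t)=\log t$. This is the condition of Berman (1964), under which Gaussian extremes behave as under independence, and it is indeed where uniformly good procedures cease to exist. Efficiency is lost much earlier, at the functional square root of the logarithm. It is attainable for $h(t)=\exp[(\log t)^{0.01}]$ and unattainable for $h(t)=\exp[(\log\log t)^{100}]$.

Below the threshold the cost does not depend on $h$. If $\nu$ observations from an inferior arm suffice with known covariance, then order $\nu^{5/4}$ suffice without it, and the exponent cannot be lowered. The works above neither locate a limit to adaptation nor give the cost beyond it.

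Section 2 describes the model and the procedures. Section 3 locates the threshold for efficiency, and Section 4 gives the regret below it. Section 5 discusses the scope of the results. The proofs are in Section 6.

## 2. Weighted subsample comparisons

The successive rewards of arm $k$, $1\le k\le K$, are
$$Y_{kt}=\mu_k+\xi_{kt},\qquad t\ge1 .$$
The $K$ noise sequences are independent copies of a stationary, mean zero Gaussian sequence with autocovariance function $\gamma$. As in Chan's Markovian model, $t$ counts the observations from the arm.

Let $\Delta_k=\max_\ell\mu_\ell-\mu_k$ and $\Xi=\{k:\Delta_k=0\}$. Let $N_k$ be the number of observations from arm $k$ among the first $N$. The regret is $R_N=\sum_k\Delta_kEN_k$. A procedure is *uniformly good at $\gamma$* if $R_N=o(N^c)$ for all $c>0$ and all mean vectors.

Throughout, $h:[0,\infty)\to[1,\infty)$ is non-decreasing, with $\log t\le h(t)\le t$ for large $t$. Let $\Sigma_m=(\gamma(s-t))_{1\le s,t\le m}$ and
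$$\mathcal C_h=\{\gamma:\ h(t)\gamma(t)\to0\text{ as }t\to\infty,\ \ \Sigma_m\succeq I\text{ for all }m\}.$$
The second condition says that the noise has a white component. Giving it unit variance is a normalization, since our procedures are scale invariant. Under the norm $\|\gamma\|=\sup_{t\ge0}h(t)|\gamma(t)|$, the class $\mathcal C_h$ is a closed subset of a Banach space.

### 2.1. Review of existing methods

Call $w\in\mathbb R^m$ a *weight vector* if its entries, which may be negative, sum to 1. Let $J_m=\mathbf 1^T\Sigma_m^{-1}\mathbf 1$. The variance $w^T\Sigma_mw$ is minimized over weight vectors by $w^*=\Sigma_m^{-1}\mathbf 1/J_m$, and the minimum is $1/J_m$. In particular $J_m$ is non-decreasing. Define
$$\nu(x)=\min\{m:J_m>x\},\qquad \nu_k(N,\epsilon)=\nu\Big(\frac{2(1+\epsilon)\log N}{\Delta_k^2}\Big).$$
For $\gamma\in\mathcal C_h$ we have $\nu_k(N,\epsilon)\to\infty$ and, by (6.1) below, $\nu_k(N,\epsilon)=N^{o(1)}$.

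When $\gamma$ is known, the arguments of Lai and Robbins give the following benchmark. Details are in the Appendix.

**Proposition 1.** *Let $\gamma\in\mathcal C_h$, $k\notin\Xi$ and $0<\epsilon<1$. Every procedure that is uniformly good at $\gamma$ satisfies $P\{N_k\ge\nu_k(N,-\epsilon)\}\to1$. A procedure that depends only on $\gamma$ achieves $EN_k\le\nu_k(N,\epsilon)+O(1)$.*

We therefore call a procedure *efficient at $\gamma$* if $EN_k\le[1+o(1)]\nu_k(N,\epsilon)$ for all mean vectors, all $k\notin\Xi$ and all $\epsilon>0$. For white noise this is the usual definition. For fractional ARIMA noise with parameter $0\le d<\frac12$, $J_m$ is of order $m^{1-2d}$ [Adenstedt (1974)], and the benchmark is of order $(\log N)^{1/(1-2d)}$.

All our procedures use Chan's rounds, without his forced exploration. Write $\bar Y_{km}$ for the mean of the first $m$ rewards of arm $k$.

1. In the first round every arm is sampled once.
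2. In each later round the leader $\zeta$ is the arm with the most observations, with ties going to the larger sample mean. Let $n$ be its sample size.
3. Every other arm challenges the leader. A challenger with $n$ observations loses. For a challenger with $m<n$ observations, the outcome is decided by a comparison rule.
4. Each winning challenger is sampled once. If there is none, the leader is sampled.

Sampling stops at $N$ observations, within a round if necessary.

Let $B_{kt}=(Y_{kt},\dots,Y_{k,t+m-1})$. We say that challenger $k$ *passes with weights $w$* if
$$w\cdot B_{k1}\ \ge\ \Lambda(w):=\min_{1\le t\le n-m+1}w\cdot B_{\zeta t}.\tag{2.1}$$
In SSMC the challenger wins if it passes with the equal weights $\mathbf 1/m$.

### 2.2. Tapered comparisons

In *tapered SSMC* the challenger wins if it passes with the triangular weights
$$w_t=(d-|t-d|)_+/d^2,\qquad 1\le t\le m,\quad d=\lceil m/2\rceil .$$
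Tapering of blocks is a standard device in resampling, see Künsch (1989).

### 2.3. Max-min comparisons

To imitate $w^*$ without knowing $\gamma$, we let the leader choose the weights under which its worst block looks best. Let $\hat w$ maximize $\Lambda(w)$ over all weight vectors. This is a linear program in the leader's rewards. We take the maximizer of least Euclidean norm, and take equal weights if the program is unbounded.

In *subsample-weighted comparison* (SSWC) the challenger wins if both of the following hold.

- It passes with equal weights.
- Either $\bar Y_{km}\ge\bar Y_{\zeta n}$, or it passes with weights $\hat w$.

## 3. Efficiency

Consider the conditions
$$\liminf_{t\to\infty}\frac{h(h(t)^c)}{\log t}=0\quad\text{for every }c>0,\tag{H−}$$
$$\lim_{t\to\infty}\frac{h(h(t)^c)}{\log t}=\infty\quad\text{for every }c>0.\tag{H+}$$
A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem the complement of a meagre subset of $\mathcal C_h$ is dense.

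**Theorem 1.** *Assume* (H−). *Fix any procedure, a mean vector and $k\notin\Xi$. For all $\gamma$ outside a meagre subset of $\mathcal C_h$, either the procedure is not uniformly good at $\gamma$, or*
$$\limsup_{N\to\infty}\frac{\log EN_k}{\log\nu((\log N)^2)}\ \ge\ \frac54 .$$
*In particular, no procedure is efficient throughout $\mathcal C_h$.*

The procedure in Theorem 1 may be randomized, and may depend on $h$ and $N$. Some exceptional set is unavoidable, because a procedure designed for one $\gamma$ is efficient there.

**Theorem 2.** *Assume* (H+). *For every $\gamma\in\mathcal C_h$, every mean vector, $k\notin\Xi$ and $\epsilon>0$, SSWC satisfies*
$$EN_k\le\nu_k(N,\epsilon)+O(1).$$
*Hence SSWC is efficient throughout $\mathcal C_h$.*

**Example 1.** Condition (H+) holds for $t^b$ and $\exp[(\log t)^b]$ when $0<b\le1$. Condition (H−) holds for $(\log t)^b$ and $\exp[(\log\log t)^b]$ when $b\ge1$.

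**Example 2.** Suppose that $h(t^2)=h(t)^{1+o(1)}$ and $h(h(t))=(\log t)^{b+o(1)}$. Then $h(h(t)^c)=(\log t)^{b+o(1)}$ for every $c>0$. Efficiency is thus attainable if $b>1$ and unattainable if $b<1$. The dividing line is the half-logarithm, the inverse of a half-exponential function such as that of Kneser (1950).

Here is an informal explanation of why $h$ is composed with itself. At horizon $N$ an inferior mean must be estimated with variance of order $1/\log N$. Correlations therefore matter up to the lag $m$ at which $h(m)\approx\log N$. Optimal weights of this length may cancel one frequency while amplifying others by a power of $m$.

The noise may also contain oscillations, of variance up to about $1/h(N)$, that stay coherent over the whole horizon. Each arm displays only one random amplitude of such an oscillation, so its variance cannot be learned. These oscillations are harmless when $h(N)$ exceeds every power of $m$, and this is (H+).

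## 4. Regret below the threshold

Non-negative weights amplify no frequency. The next theorem shows that they lose no more than Theorem 1 requires. It holds for every $h$, and so under Berman's condition $\gamma(t)\log t\to0$.

**Theorem 3.** *For every $\gamma\in\mathcal C_h$, every mean vector, $k\notin\Xi$ and $\epsilon>0$, tapered SSMC satisfies*
$$EN_k=O\big(\nu_k(N,\epsilon)^{5/4}\big).$$
*SSMC satisfies the same bound with an additional factor $(\log N)^{1/4}$.*

Define the *price of adaptation* $p(h)$ as the infimum of those $p$ for which a single procedure achieves $EN_k=O(\nu_k(N,\epsilon)^p)$ for all $\gamma\in\mathcal C_h$, all mean vectors, all $k\notin\Xi$ and all $\epsilon>0$. Such a procedure is uniformly good throughout $\mathcal C_h$, and white noise shows that $p(h)\ge1$. Theorems 1–3 give the following.

**Corollary 1.** *The price of adaptation is*
$$p(h)=\begin{cases}1&\text{under (H+)},\\[2pt] 5/4&\text{under (H−)},\end{cases}$$
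*and in both cases the infimum is attained.*

## 5. Discussion

There are three regimes.

- Above the half-logarithm, the leader's record is asymptotically as good as knowledge of $\gamma$.
- Between the half-logarithm and the logarithm, subsample comparisons remain uniformly good, and tapered SSMC has the best possible exponent.
- At the logarithm, knowledge of $\gamma$ is itself insufficient. For $\gamma(t)=\mathbf 1_{\{t=0\}}+1/\log(|t|+e)$ no procedure is uniformly good, as shown in the Appendix.

The results concern Gaussian noise with a common law, and the exponent $5/4$ relies on the white component. Theorem 1 is a statement about generic $\gamma$ and a subsequence of horizons. We do not determine $p(h)$ when neither (H+) nor (H−) holds, as for an exact half-logarithm. We also use different procedures on the two sides of the threshold, and do not claim that SSWC is uniformly good below it.

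## 6. Proofs of Theorems 1–3

We begin with three lemmas used for Theorems 2 and 3. Assume that $1\in\Xi$. Let $Z$ be standard normal and $\bar\Phi(z)=P(Z>z)$, so that $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$. Write
$$\|w\|_\Sigma^2=w^T\Sigma_mw,\qquad \bar\gamma(x)=\sup_{t\ge x}|\gamma(t)|=o(1/h(x)).$$
In a challenge, $X_t=B_{\zeta t}-\mu_\zeta\mathbf 1$ denotes a noise block of the leader, and $X'$ the noise vector of the challenger. Minima over $t$ are over $1\le t\le n-m+1$.

Let $s_m=\|w\|_\Sigma$, where $w$ is the equal or the triangular weight vector, whichever is in use. Its entries lie in $[0,2/m]$. Separating the lags below $\sqrt m$ from the others gives $s_m^2\le6\gamma(0)m^{-1/2}+\bar\gamma(\sqrt m)$. Hence
$$s_m^2=O(1/h(\sqrt m)),\qquad 1/J_m\le s_m^2=o(1/\log m).\tag{6.1}$$
In particular, for each $c>0$, both $e^{-c/s_m^2}$ and $e^{-cJ_m}$ decay faster than any power of $m$.

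Let $W_{k\ell}(m,n)$ be the event that the first $m$ rewards of arm $k$ win against the first $n$ rewards of arm $\ell$, and let $\bar W_{k\ell}(m,n)$ be its complement. Lemma 1 follows Chan's division into rounds with optimal and inferior leaders.

**Lemma 1.** *Let $k\notin\Xi$ and $m_N\ge1$. Suppose that:*

(I) *$\sum_n\sum_{m<n}P(\bar W_{1j}(m,n))<\infty$ for every $j\notin\Xi$;*

(II) *there is $C$ such that $P(\bigcup_{m<n\le N}W_{k\ell}(m,n))\le Cm^{-2}$ for all $\ell\in\Xi$, all $N$ and all $m\ge m_N$.*

*Then $EN_k\le m_N+O(1)$.*

**Proof.** Let $\tau$ be the largest $n$ such that $\bar Y_{jn}\ge\bar Y_{\ell n}$ for some $j\notin\Xi$ and $\ell\in\Xi$, with $\tau=0$ if there is none. By (6.1), $E\tau<\infty$. Let $U$ be the number of $n$ for which $\bar W_{1j}(m,n)$ occurs for some $m<n$ and $j\notin\Xi$. By (I), $EU<\infty$.

Suppose that the leader is optimal and has $n>\tau$ observations. If it is sampled, it remains the leader. If not, the largest sample size remains $n$, and the tie-breaking rule again selects an optimal arm. All later leaders are therefore optimal.

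Suppose instead that the leader is inferior and has $n>\tau$ observations. By the tie-breaking rule arm 1 has fewer than $n$ observations, and the leader is sampled only if arm 1 loses. The largest sample size increases only when the leader is sampled, and it passes from $n$ to $n+1$ only once. Consequently it is at most $\tau+1+U$ at the end of any round with an inferior leader.

Thus for $m\ge\tau+1+U$, the $(m+1)$th observation of arm $k$ requires a win against an optimal leader. It follows that
$$N_k\le\tau+1+U+m_N+\sum_{\ell\in\Xi}\sum_{m\ge m_N}\mathbf 1\Big\{\bigcup_{m<n\le N}W_{k\ell}(m,n)\Big\}.$$
Take expectations and apply (II). ∎

Fix $a>0$. Call $(m,n)$ *critical* if $m<n$ and $s_m^2\log n\ge a$, and put $y=\sqrt{\log n}/s_m$. For critical pairs,
$$\sqrt{\frac{\log n}{\gamma(0)}}\le y\le\frac{\log n}{\sqrt a},\qquad \frac1{s_m^2}\le\frac y{\sqrt a},\qquad \log(m\log n)=o(y).\tag{6.2}$$
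The last relation follows from the first two and (6.1). Here and below, limits for critical pairs are as $n\to\infty$, uniformly in $m$. By (6.2), $e^{-cy}\le(m\log n)^{-2}$ for large $n$, so
$$\sum_{(m,n)\text{ critical}}n^{-1}e^{-cy}<\infty\quad\text{for every }c>0.\tag{6.3}$$

For fixed $0<\delta\le\sqrt a/8$, let
$$L=\lceil e^{\delta y}\rceil,\qquad u=\sqrt{2(\log n-3\delta y)},\qquad u'=\sqrt{2(\log n-4\delta y)}.$$
Then $\sqrt{\log n}\le u'\le u\le\sqrt{2\log n}$.

We use the inequality of Slepian (1962): for a centered Gaussian vector $(V_i)$ with unit variances, $P(\max_iV_i<x)$ does not decrease when the correlations are increased.

**Lemma 2.** *Let $n$ be large and $(m,n)$ critical. If $\|w\|_\Sigma=1$ and $\|w\|_1^2\bar\gamma(L)\le\rho<1$, then for all real $x$,*
$$P(\min_tw\cdot X_t>-x)\le\exp(-e^{\delta y})+P(\sqrt{1-\rho}\,u+\sqrt\rho\,Z<x).$$

**Proof.** By (6.2), $m\le L$. Let $r=\lfloor n/(2L)\rfloor\ge ne^{-\delta y}/8$. The variables $-w\cdot X_{1+2iL}$, $0\le i<r$, are standard normal with correlations at most $\rho$. Compare them with $\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_i$, where $Z,Z_0,Z_1,\dots$ are independent standard normals. By Slepian's inequality it remains to bound
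$$P(\max_{i<r}Z_i<u)\le e^{-r\bar\Phi(u)}.$$
Since $\bar\Phi(u)\ge e^{-u^2/2}/(6u)$ for $u\ge1$, (6.2) gives $r\bar\Phi(u)\ge e^{2\delta y}/(48u)\ge e^{\delta y}$. ∎

**Lemma 3.** *SSMC and tapered SSMC satisfy* (I).

**Proof.** Let $\Delta=\Delta_j$, $a=\Delta^2/12$ and $\delta=\sqrt a/8<\Delta/24$. If $(m,n)$ is not critical, comparison with the leader's first block alone gives
$$P(\bar W_{1j}(m,n))\le e^{-\Delta^2/(4s_m^2)}\le n^{-3}.$$

If $(m,n)$ is critical, condition on $X'$ and apply Lemma 2 to $w/s_m$, with $x=-(\Delta+w\cdot X')/s_m$ and $\rho=\bar\gamma(L)/s_m^2$. Since $\bar\gamma(L)=o(1/y)$ and $s_m^{-2}=y^2/\log n$, we have $\rho\log n=o(y)$ and $\rho\to0$. Averaging over $X'$ gives, for large $n$,
$$P(\bar W_{1j}(m,n))\le n^{-3}+\bar\Phi\Big(\frac{\sqrt{1-\rho}\,u+\Delta/s_m}{\sqrt{1+\rho}}\Big).$$
Half the square of the argument of $\bar\Phi$ is at least
$$(1-2\rho)\Big(\frac{u^2}2+\frac{u\Delta}{s_m}\Big)\ge\log n+(\Delta-3\delta)y-o(y).$$
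The last probability is therefore at most $n^{-1}e^{-\Delta y/2}$ for large $n$, and (I) follows from (6.3). ∎

### 6.1. Proof of Theorem 1

Let $\mu$ be the given mean vector, and let $\mu'$ be obtained by adding $2\Delta_k$ to $\mu_k$. For $0<p<5/4$ and $N_0\ge1$, let $\mathcal F(p,N_0)$ be the set of $\gamma\in\mathcal C_h$ such that, for all $N\ge N_0$,
$$E_{\gamma,\mu}N_k\le\nu_\gamma((\log N)^2)^p,\qquad E_{\gamma,\mu'}(N-N_k)\le\sqrt N.\tag{6.4}$$
If both alternatives in the theorem fail at $\gamma$, then $\gamma\in\mathcal F(p,N_0)$ for some rational $p$ and some integer $N_0$.

For fixed $N$ the expectations in (6.4) are continuous in $\gamma$, since non-singular Gaussian laws are continuous in total variation. Also $\nu_\gamma(x)$ is upper semicontinuous, since $\{\gamma:J_m>x\}$ is open. Hence $\mathcal F(p,N_0)$ is closed, and it suffices to show that it has empty interior.

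For $S>0$ define the positive semidefinite function
$$\phi_{\theta,S}(t)=(1-|t|/S)_+\cos\theta t .$$
Then $\|\phi_{\theta,S}\|\le h(S)$, and for $w\in\mathbb R^m$,
$$\bigg|\sum_{s,t}w_sw_t\phi_{\theta,S}(s-t)-\Big|\sum_tw_te^{\mathrm it\theta}\Big|^2\bigg|\le\frac mS\|w\|_1^2\le\frac{m^2}S\|w\|_2^2.\tag{6.5}$$
If $\gamma\in\mathcal C_h$, then $\gamma\phi_{0,S}\in\mathcal C_h$, by the Schur product theorem applied to $\Sigma_m-I$. Moreover $\gamma\phi_{0,S}\to\gamma$ as $S\to\infty$. The finitely supported elements of $\mathcal C_h$ are thus dense. Fix one of them, $\gamma^\circ$. We show that it is not an interior point of $\mathcal F(p,N_0)$.

Choose an integer $j\ge2$ with $p(4j+3)<5j+1$. For $D>0$ put
$$H=h(D),\qquad T=H^{10j+3},\qquad N=\lfloor D^{1/3}\rfloor,\qquad M=\lfloor H^{5j+1}\rfloor .$$
By (H−) we can let $D\to\infty$ along a sequence on which $h(T)=o(\log D)$. All limits in this subsection are along that sequence. Eventually
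$$H\ge\log N,\qquad \log H\le\log T\le h(T)=o(\log N),\qquad T\le D.\tag{6.6}$$

Let $\alpha=H^{-5j-3}$, $\beta=H\alpha$ and $\omega=[h(T)\log D]^{-1/2}$. For $i=0,1$ define
$$\gamma_i=\gamma^\circ+\omega\,\phi_{\alpha,T}+b_i\sum_{r=1}^{2j}\phi_{r\beta,D},\qquad b_0=H^{-4j-3},\quad b_1=H^{-2}.$$
Both belong to $\mathcal C_h$, and
$$\|\gamma_i-\gamma^\circ\|\le\omega h(T)+2j/H\to0,\qquad 1/\omega=o(\log N).\tag{6.7}$$

Lemma 4 shows that under $\gamma_0$ a short record suffices to cancel the frequency $\alpha$. Lemma 5 shows that under $\gamma_1$ the frequencies $r\beta$ prevent this. Lemma 6 shows that the two covariances are hard to tell apart.

**Lemma 4.** *$\nu_{\gamma_0}((\log N)^2)=O(H^{4j+3})$.*

**Proof.** Let $d=\lceil H^{4j+3}\rceil$, so that $d\alpha\sim H^{-j}$. Let $w\in\mathbb R^{3d}$ take the values $1,\,-2\cos d\alpha,\,1$ on three successive stretches of length $d$, all divided by $d(2-2\cos d\alpha)$. Then
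$$\sum_tw_t=1,\qquad\sum_tw_te^{\mathrm it\alpha}=0,\qquad\|w\|_1=O(H^{2j}),\qquad\|w\|_2^2=O(H^{-3}).$$
By (6.5), the variance of $w$ under $\gamma_0$ is at most
$$\|w\|_2^2\sum_{t\in\mathbb Z}|\gamma^\circ(t)|+\Big(\frac{3d\omega}T+2jb_0\Big)\|w\|_1^2=O(H^{-3}).$$
Hence eventually $J_{3d}>H^2\ge(\log N)^2$. ∎

**Lemma 5.** *Under $\gamma_1$, eventually $J_M\le4/\omega$.*

**Proof.** Let $w\in\mathbb R^M$ be a weight vector with variance $v$ under $\gamma_1$, and let $g(\theta)=\sum_tw_t\cos t\theta$. Since $\gamma^\circ\in\mathcal C_h$ and $M^2/D\le M^2/T\le1/H$, (6.5) gives
$$v\ge\tfrac12\|w\|_2^2+\omega g(\alpha)^2+H^{-2}\sum_{r=1}^{2j}g(r\beta)^2 .$$
Suppose that $v\le\omega/4$. Then, recalling that $g(0)=1$,
$$\|w\|_2\le1,\qquad|g(\alpha)|\le\tfrac12,\qquad|g(r\beta)|\le H\quad(0\le r\le2j).$$

Expand the cosines through order $4j$, and note that $\beta M\le1/H$. This gives a polynomial $Q$ of degree at most $2j$, with $Q(0)=1$, such that
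$$\sup_{0\le z\le2j}|g(z\beta)-Q(z^2)|\le(2j\beta M)^{4j+2}\|w\|_1\le(2j/H)^{4j+2}\sqrt M\to0 .$$
Thus $|Q|\le2H$ at the $2j+1$ fixed points $0,1,4,\dots,(2j)^2$. By Lagrange interpolation the coefficients of $Q$ are $O(H)$. Therefore
$$g(\alpha)=Q(H^{-2})+o(1)=1+o(1),$$
uniformly over such $w$. This contradicts $|g(\alpha)|\le\frac12$. ∎

**Lemma 6.** *Let $P_{i,n}$ be the law of $n$ consecutive noise variables under $\gamma_i$. Then $\mathrm{KL}(P_{0,n}\,|\,P_{1,n})=O(\log H)$, uniformly in $n\le N$.*

**Proof.** The covariance matrices are $A+b_iB$, where $A\succeq I$ and $B\succeq0$. In operator norm, $B$ is within $2jN^2/D\le2j/N$ of the matrix $(\sum_r\cos r\beta(s-t))_{s,t}$, whose rank is at most $4j$. So all but at most $4j$ of the eigenvalues $e_1,\dots,e_n\ge0$ of $A^{-1/2}BA^{-1/2}$ are bounded by $2j/N$. The Kullback–Leibler information equals
$$\frac12\sum_{r=1}^n\Big[\frac{1+b_0e_r}{1+b_1e_r}-1+\log\frac{1+b_1e_r}{1+b_0e_r}\Big]\le2j\log\frac{b_1}{b_0}+j .\qquad∎$$

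Suppose now that $\gamma^\circ$ is an interior point of $\mathcal F(p,N_0)$. By (6.7), both $\gamma_0$ and $\gamma_1$ eventually satisfy (6.4). Let $P$ and $P'$ correspond to $(\gamma_0,\mu)$ and $(\gamma_1,\mu')$, and let $G=\{N_k\le M\}$. By Markov's inequality, Lemma 4 and the choice of $j$,
$$P(G)\ge1-O(H^{p(4j+3)}/M)\to1 .$$
By (6.6), $M=N^{o(1)}$, so
$$P'(G)\le\sqrt N/(N-M)\le2/\sqrt N .$$

The event $G$ is determined by the first $M$ rewards of arm $k$, the first $N$ rewards of the other arms, and the randomization of the procedure. Let $\mathcal I$ be the Kullback–Leibler information between the laws of these variables under $P$ and $P'$. The shift of $\mu_k$ contributes $\frac12(2\Delta_k)^2J_M$, with $J_M$ computed under $\gamma_1$. Lemmas 5 and 6, with (6.6) and (6.7), give
$$\mathcal I\le O(K\log H)+8\Delta_k^2/\omega=o(\log N).$$
The data processing inequality gives
$$\mathcal I\ge P(G)\log\frac1{P'(G)}-\log2\ge[\tfrac12-o(1)]\log N .$$
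This contradiction proves the displayed assertion of Theorem 1.

Finally, a procedure that is efficient at $\gamma$ is uniformly good there and has $EN_k=O(\nu((\log N)^2))$. It can therefore be efficient only on a meagre set. ∎

### 6.2. Proof of Theorem 2

Here $s_m$ refers to equal weights. Lemmas 8 and 9 verify the conditions of Lemma 1 with $m_N=\nu_k(N,\epsilon)$, which proves the theorem.

Both rest on Lemma 7, which says that the convex hull of the leader's noise blocks contains a large ellipsoid. For independent Gaussian vectors, results of this kind go back to Gluskin (1989). This lemma is the only place where (H+) is used.

**Lemma 7.** *Assume* (H+), *and fix $a>0$ and $0<\delta\le\sqrt a/8$. For $n$ large and $(m,n)$ critical, with probability at least $1-n^{-3}$,*
$$\min_tw\cdot X_t\le-u'\|w\|_\Sigma\quad\text{for all }w\in\mathbb R^m.\tag{6.8}$$

**Proof.** Let $q=m\log n$. We first show that $h(L)\ge q^7$ for large $n$. Otherwise, along a sequence of critical pairs with $n\to\infty$,
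$$h(L)^{1/28}<q^{1/4}\le\max(\sqrt m,\sqrt{\log n}).$$
By (H+) this implies
$$\delta y\le\log L=o\big(h(\sqrt m)+h(\sqrt{\log n})\big).$$
But (6.1) and (6.2) give $h(\sqrt m)=O(s_m^{-2})=O(y)$ and $h(\sqrt{\log n})\le\sqrt{\log n}=O(y)$, a contradiction.

If $\|w\|_\Sigma=1$, then $\|w\|_1^2\le m\|w\|_2^2\le m\le q$. Lemma 2 therefore applies with $\rho=q^{-6}$. Take $x=u-2/q$. For large $n$ we have $\sqrt{1-\rho}\,u\ge u-1/q$ and, by (6.2), $e^{\delta y}\ge q^4$. Hence
$$P(\min_tw\cdot X_t>-u+2/q)\le e^{-q^4}+\bar\Phi(q^2)\le2e^{-q^4/2}.$$
The unit sphere of $\|\cdot\|_\Sigma$ has a $q^{-2}$-net with at most $(3q^2)^m\le e^{q^2}$ points. Outside an event of probability $2e^{q^2-q^4/2}$, every point of the net satisfies $\min_tw\cdot X_t\le-u+2/q$.

Outside a further event of probability $2n^2e^{-(\log n)^2/2}$, all coordinates of all the vectors $\Sigma_m^{-1/2}X_t$ are at most $\log n$ in absolute value. In that case $|v\cdot X_t|\le q\|v\|_\Sigma$ for all $v$ and $t$.

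Off these two events, every unit vector $w$ satisfies $\min_tw\cdot X_t\le-u+3/q$. For large $n$ we have $(u-3/q)^2\ge u^2-6\ge u'^2$. Since $q\ge\log n$, the two exceptional probabilities sum to less than $n^{-3}$. ∎

Under (6.8) the linear program defining $\hat w$ is bounded, so its maximum is attained.

**Lemma 8.** *Under* (H+), *SSWC satisfies* (I).

**Proof.** Take $\Delta$, $a$ and $\delta$ as in Lemma 3. That lemma handles failure with equal weights, so it remains to treat the second requirement of SSWC.

Suppose that $(m,n)$ is not critical. For large $n$ we also have $s_n^2\le a/\log n$, by (6.1). Hence
$$P(\bar Y_{1m}<\bar Y_{jn})\le\exp\Big[-\frac{\Delta^2}{2(s_m^2+s_n^2)}\Big]\le n^{-3}.$$

Suppose that $(m,n)$ is critical and $n$ is large. With probability at least $1-2n^{-3}$, (6.8) holds and all the leader's noise blocks have mean at least $-s_m\sqrt{8\log n}$. Comparing $\hat w$ with equal weights then gives $u'\|\hat w\|_\Sigma\le s_m\sqrt{8\log n}$, so $\|\hat w\|_\Sigma\le3s_m$.

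These events and $\hat w$ depend only on arm $j$. On them, arm 1 fails with weights $\hat w$ only if $\Delta+\hat w\cdot X'<-u'\|\hat w\|_\Sigma$. Given arm $j$, this has probability at most
$$\bar\Phi\Big(u'+\frac\Delta{3s_m}\Big)\le n^{-1}e^{4\delta y-\Delta y/3}\le n^{-1}e^{-\Delta y/6}.$$
Now apply (6.3). ∎

**Lemma 9.** *Under* (H+), *SSWC satisfies* (II) *with $m_N=\nu_k(N,\epsilon)$.*

**Proof.** Let $\Delta=\Delta_k$, and define $\eta>0$ by
$$\Delta-2\eta=\Delta\sqrt{\frac{1+\epsilon/2}{1+\epsilon}}.\tag{6.9}$$
Put
$$\kappa=\min\Big(\frac\epsilon2,\frac{\eta^2}{8\Delta^2}\Big),\qquad a=\frac{\Delta^2}{16},\qquad\delta=\frac{\kappa\sqrt a}4,\qquad n_0=e^{a/s_m^2}.$$
By (6.1), $n_0$ grows faster than any power of $m$. It suffices to consider large $m\ge m_N$. The constants below do not depend on $N$.

*Case 1: $n<n_0$.* A win requires passing with equal weights. Then either the mean of $X'$ is at least $\Delta/2$, or the mean of $X_t$ is at most $-\Delta/2$ for some $t<n_0$. This has probability at most
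$$(1+n_0)e^{-\Delta^2/(8s_m^2)}\le2/n_0=O(m^{-2}).$$

*Case 2: $n_0\le n\le N$.* By (6.1),
$$P(\bar Y_{km}\ge\bar Y_{\ell n}\text{ for some }n>m)\le\sum_{n\ge m}e^{-\Delta^2/(8s_n^2)}=O(m^{-2}).$$
It remains to bound the probability of passing with $\hat w=\hat w_n$ for some $n$ in this range. These pairs $(m,n)$ are critical, and $u'^2\ge2(1-\kappa)\log n$ by (6.2).

Let $\mathcal E$ be the event that (6.8) holds for all $n\ge n_0$, and that
$$w^*\cdot X_t\ge-\sqrt{2(1+\kappa)J_m^{-1}\log\max(t,n_0)}\quad\text{for all }t\ge1 .$$
It depends only on arm $\ell$, and
$$1-P(\mathcal E)\le\sum_{n\ge n_0}n^{-3}+\sum_{t\ge1}\max(t,n_0)^{-1-\kappa}=O(n_0^{-\kappa})=O(m^{-2}).$$
On $\mathcal E$, the optimality of $\hat w_n$ and (6.8) give
$$-\sqrt{\frac{2(1+\kappa)\log n}{J_m}}\le\min_t\hat w_n\cdot X_t\le-\sqrt{2(1-\kappa)\log n}\,\|\hat w_n\|_\Sigma.\tag{6.10}$$
Thus $\|\hat w_n\|_\Sigma^2\le(1+4\kappa)/J_m$. Since $\Sigma_mw^*=\mathbf 1/J_m$,
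$$\|\hat w_n-w^*\|_\Sigma^2=\|\hat w_n\|_\Sigma^2-1/J_m\le4\kappa/J_m .$$

Because $m\ge m_N$, we have $J_m>2(1+\epsilon)\Delta^{-2}\log N$. The left side of (6.10) is therefore at least $-\Delta+2\eta$, and passing requires $\hat w_n\cdot X'\ge2\eta$. In that case either $w^*\cdot X'\ge\eta$ or $(\hat w_n-w^*)\cdot X'\ge\eta$. Given arm $\ell$, on $\mathcal E$, the probability that this happens for some $n\le N$ is at most
$$e^{-\eta^2J_m/2}+Ne^{-\eta^2J_m/(8\kappa)}\le e^{-\eta^2J_m/2}+e^{-\Delta^2J_m/2}=O(m^{-2}).$$
Here we used $N\le e^{\Delta^2J_m/2}$ and $\eta^2/(8\kappa)\ge\Delta^2$. ∎

### 6.3. Proof of Theorem 3

The exponent $5/4$ comes from the next lemma. It rests on the fact that, in the presence of white noise, short weight vectors cannot cancel very low frequencies.

**Lemma 10.** *For each $\epsilon>0$ there is $C$, depending only on $\epsilon$ and $\gamma(0)$, with the following property for all $x>0$. The bound $s_m^2\le(1+\epsilon/2)/x$ holds for triangular weights when $m\ge C\nu(x)^{5/4}$, and for equal weights when $m\ge C\nu(x)^{5/4}x^{1/4}$.*

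**Proof.** Let $F$ be the spectral measure of $\gamma$ on $[-\pi,\pi]$. It has mass $\gamma(0)$, and
$$\|w\|_\Sigma^2=\int\Big|\sum_tw_te^{\mathrm it\theta}\Big|^2F(d\theta).$$
Write $\nu=\nu(x)$, and let $w^*$ be the optimal weight vector of length $\nu$. Then $\|w^*\|_2^2\le\|w^*\|_\Sigma^2<1/x$, so
$$\Big|\sum_tw_t^*\cos t\theta-1\Big|\le\tfrac12\theta^2\nu^2\|w^*\|_1\le\tfrac12\theta^2\nu^{5/2}x^{-1/2}.$$
Choose $0<c<1$ with $(1-c)^{-2}\le1+\epsilon/4$, and let $\theta_0=\sqrt{2c}\,\nu^{-5/4}x^{1/4}$. For $|\theta|\le\theta_0$ the last bound is at most $c$. Therefore
$$F\{|\theta|\le\theta_0\}\le(1-c)^{-2}\|w^*\|_\Sigma^2\le(1+\epsilon/4)/x .$$

For triangular weights of length $m$,
$$\Big|\sum_tw_te^{\mathrm it\theta}\Big|^2=\Big[\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big]^4\le\min\Big\{1,\Big(\frac{2\pi}{m\theta}\Big)^4\Big\}.$$
Splitting the spectral integral at $\theta_0$ gives
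$$s_m^2\le\frac{1+\epsilon/4}x+\frac{4\pi^4\gamma(0)\,\nu^5}{c^2m^4x}.$$
For equal weights the squared modulus is at most $\min\{1,\pi^2/(m\theta)^2\}$, and the last term becomes $\pi^2\gamma(0)\nu^{5/2}/(2cm^2x^{1/2})$. In each case that term is at most $\epsilon/(4x)$ in the stated range of $m$, if $C$ is large enough. ∎

Let $\Delta=\Delta_k$ and $x=2(1+\epsilon)\Delta^{-2}\log N$. Let $m_N$ be the corresponding threshold in Lemma 10, and define $\eta$ by (6.9). For $m\ge m_N$ we have $s_m\sqrt{2\log N}\le\Delta-2\eta$.

If arm $k$ wins against an optimal arm $\ell$ at some $n\le N$, then either $w\cdot X'\ge\eta$, or
$$w\cdot X_t\le-\Delta+\eta\le-s_m\sqrt{2\log N}-\eta\quad\text{for some }t\le N.$$
The total probability is at most $2e^{-\eta^2/(2s_m^2)}=O(m^{-2})$. This verifies (II), and Theorem 3 follows from Lemmas 1 and 3. ∎

## Appendix: The case of known covariance

**Lower bound in Proposition 1.** Let $P'$ be the law obtained by adding $\Delta'>\Delta_k$ to $\mu_k$, and let $M\le N/2$. The event $\{N_k\le M\}$ involves arm $k$ only through its first $M$ rewards. Under $P$, their log-likelihood ratio $S$ is normal with mean $v=\Delta'^2J_M/2$ and variance $2v$.

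Suppose that $v\le(1-2c)\log N$ for some fixed $c>0$. Then for a uniformly good procedure,
$$P(N_k\le M)\le P\{S>(1-c)\log N\}+N^{1-c}\,\frac{E'(N-N_k)}{N/2}\to0.\tag{A.1}$$
Apply this with $\Delta'^2=(1+\epsilon)\Delta_k^2$ and $M=\nu_k(N,-\epsilon)-1$, for which $v\le(1-\epsilon^2)\log N$.

**Upper bound in Proposition 1.** Use the rounds of Section 2.1. Following Lai and Robbins, let the challenger win if
$$w^*\cdot B_{k1}+\sqrt{2J_m^{-1}\log n}\ge\bar Y_{\zeta n}.$$
With $\Delta=\Delta_j$, and with $s_n$ referring to equal weights,
$$P(\bar W_{1j}(m,n))\le e^{-\Delta^2/(8s_n^2)}+n^{-1}\exp\Big[-\Delta\sqrt{\tfrac12J_1\log n}-\tfrac18\Delta^2J_m\Big].$$
By (6.1) this gives (I).

For (II), let $2\eta=\Delta_k[1-(1+\epsilon)^{-1/2}]$. A win with $m\ge\nu_k(N,\epsilon)$ and $n\le N$ requires either $w^*\cdot X'\ge\eta$, or $\bar Y_{\ell n}\le\mu_\ell-\eta$ for some $n>m$. By (6.1) this has probability $O(m^{-2})$. Lemma 1 completes the proof. ∎

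**Failure at logarithmic decay.** Let $\gamma(t)=\mathbf 1_{\{t=0\}}+1/\log(|t|+e)$. The function
$$\big[1/\log(|t|+e)-1/\log(m+e)\big]_+$$
is even, convex on $[0,\infty)$ and tends to zero, so it is positive semidefinite by Pólya's criterion. Hence $\Sigma_m\succeq\mathbf 1\mathbf 1^T/\log(m+e)$ and $J_m\le\log(m+e)$.

If a procedure were uniformly good, (A.1) would apply with $\Delta_k=\frac12$, $\Delta'=1$ and $M=\lfloor N/2\rfloor$. Its regret would then be linear, a contradiction. ∎
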